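# Uniqueness and Multiplicity of Equilibria in Infinite Averaging Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yeh (2022) shows that a finite non-contracting network has an almost surely unique equilibrium. We determine when this remains true for countably many agents. Each agent's input weights are non-negative and sum to at most one. The interaction functions are increasing, non-expansive and uniformly bounded, and the shocks are i.i.d. and absolutely continuous. We show that some choice of interaction functions produces multiple equilibria with positive probability if and only if the shocks are bounded and the network is *diversified*. This means that the Leontief series of fair coin flips, placed on a set of transient agents, stays bounded with positive probability along a random supply chain that never leaves the set. Multiplicity then has probability one. For bounded shocks the criterion gives a sharp threshold: a nondecreasing bound $d(r)$ on the number of suppliers at distance $r$ from a root guarantees almost sure uniqueness if and only if $\liminf_{r\to\infty}\log d(r)/\log\log r=0$.

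*Keywords:* Network, Equilibrium, Almost Sure Uniqueness, Leontief Inverse, Random Walk

## 1. Introduction

Models of production, peer effects and interbank clearing lead to the equation
$$x=f(xW+\varepsilon),$$
where $W$ is a sensitivity matrix, $f$ collects the interaction functions, and $\varepsilon$ is a vector of shocks. When agents can pass on changes one for one, the contraction principle does not apply. Acemoglu et al. (2016) and Yeh (2022) show that random shocks can take its place: if the interaction functions are increasing, non-expansive and bounded, only a null set of shocks admits several equilibria.

The explanation in Yeh (2022) has two parts. Two distinct equilibria force a strongly connected group of agents to respond linearly (proof of Proposition 3.8 there). A finite linear system with spectral radius one almost surely has no solution (Lemma 4.3 there). Both parts use finiteness. In an infinite economy, a disagreement between equilibria can be inherited from ever more distant suppliers without any cycle. The shocks of those suppliers may also average out well enough for the linear system to be solvable.

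We therefore ask on which infinite networks random shocks still guarantee uniqueness, and whether the linear system still decides the matter. Throughout, the input weights of each agent sum to at most one, the interaction functions have a common bound, and the shocks are i.i.d. and absolutely continuous.

Proposition 3.3 answers the question exactly in this setting. Shocks with unbounded support give almost sure uniqueness on every network. For shocks with bounded support, uniqueness holds for all interaction functions if and only if $W$ is not diversified. Diversification concerns only the linear system driven by fair coin flips. Consequently, the class of networks that admit multiplicity is the same for all bounded shock densities. Moreover, if heterogeneous nonlinear responses can create multiplicity, then so can a single bounded identity map, centered at the mean shock.

The criterion can be evaluated. Networks of bounded degree have almost surely unique equilibria. So do networks in which the number of suppliers at distance $r$ from a root grows more slowly than every power of $\log r$. In contrast, for each $\alpha>0$, a tree with about $(\log r)^\alpha$ suppliers per agent at depth $r$ admits multiplicity with probability one (Proposition 4.3). High degree alone is not enough, as there are networks with linearly growing degrees on which uniqueness always holds almost surely.

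The main difficulty is to derive a statement about the linear system from multiplicity in a nonlinear one. A gap between equilibria makes each interaction function almost linear only on a short random interval, and a change of shocks may move an agent off that interval. We move the shocks in many small steps, each of which preserves their law, and we enlarge the set of perturbed agents one at a time. A bound on the linear response keeps each step inside the intervals. The boundedness of equilibria then improves that bound by a factor of two, which allows the induction to continue.

**Related Literature.** For finite non-expansive networks with bounded identity maps, Massai et al. (2022) give necessary and sufficient conditions for uniqueness. The closest work on infinite networks is Amini and Wu (2026). They prove a limit theorem for non-expansive networks under the hypothesis that the upper and lower iterations agree at the root of the limiting network, and they give a sufficient spectral condition for this on branching-process limits. They need neither independent shocks nor a common bound. With these two assumptions, we obtain a necessary and sufficient condition on arbitrary networks, which need not be random, stationary or locally finite. We know of no earlier criterion or degree threshold of this kind. On trees the question is related to endogeny (Aldous and Bandyopadhyay, 2005).

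The idea that independent noise removes multiplicity when its linear effect exceeds an a priori bound goes back to Imry and Ma (1975) and Aizenman and Wehr (1990). Square sums of Leontief coefficients govern aggregate volatility in Acemoglu et al. (2012). They also appear in the divisible sandpile, which concerns the existence of a solution for the unbounded response $f(s)=\max\{s,0\}$. Levine et al. (2016) treat that model on transitive graphs, and Bou-Rabee et al. (2026) treat it on graphs of bounded degree through a random walk representation. In our problem, square summability on a suitable set is necessary for multiplicity but is not sufficient.

**Outline.** Section 2 sets up the model. Section 3 states the criterion. Section 4 applies it to specific network structures and examines the assumptions. Section 5 concludes, and the appendices contain the proofs.

## 2. General Model

### Notation and Preliminary

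The set of agents $N$ is finite or countably infinite. Series over $N$ are summed in a fixed order. Vectors are row vectors, and we write $v_j$ or $v(j)$ for their entries. For $F\subset N$, the vector $v_F$ equals $v$ on $F$ and zero elsewhere. "Increasing" is meant weakly, and "non-expansive" means 1-Lipschitz.

We call $W=(w_{ij})_{i,j\in N}$ an *averaging matrix* if $w_{ij}\ge0$ and $\sum_i w_{ij}\le1$ for every $j$. Agent $i$ is a *supplier* of $j$ if $w_{ij}>0$. The *supply chain* $(X_t)_{t\ge0}$ is the Markov chain that moves from $j$ to $i$ with probability $w_{ij}$. With the remaining probability it *stops*, that is, it enters an absorbing state outside $N$ at which all vectors are zero. We write $P_j$ and $E_j$ for the chain started at $j$, so that $(vW)_j=E_jv(X_1)$. For a vector $v$, put
$$v^*:=\sup_{t\ge0}|v(X_t)|.$$

The *Leontief inverse* is $G:=\sum_{t\ge0}W^t$. Its entry $G_{ij}$ is the expected number of visits to $i$ from $j$, and $G_{ij}\le G_{ii}$. Agent $i$ is *transient* if $G_{ii}<\infty$ and *recurrent* otherwise.

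For $A\subset N$, let $p^A_j:=P_j(X_t\in A\text{ for all }t\ge0)$. We call $A$ *retaining* if $\sup_jp^A_j=1$. For this it suffices that an event $\Omega=\{X_t\in A\text{ for all }t\ge s\}$ has positive probability from some starting point. Indeed, for $t\geq s$ we have $p^A(X_t)\ge P(\Omega\mid X_0,\dots,X_t)$, which tends to one almost surely on $\Omega$ by Lévy's zero–one law.

The symbols $\xi$ and $\xi'$ denote independent families of i.i.d. fair signs. Shocks and signs are always independent of the chain. We write $\mathbb P_j$ and $\mathbb E_j$ for the joint law, and $\|\cdot\|_{j,q}$ for the norm of $L^q(\mathbb P_j)$.

### 2.1. Model

The states satisfy
$$x_j=f_j\Big(\sum_{i\in N}x_iw_{ij}+\varepsilon_j\Big),\qquad j\in N.\tag{1}$$
We call $f=(f_j)$ *admissible* if every $f_j$ is increasing and non-expansive, and there is $M\in(0,\infty)$ with $|f_j|\le M$ for all $j$. The next assumption is in force everywhere except in Section 4.3.

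**Assumption 2.1.** The matrix $W$ is averaging, $f$ is admissible, and the shocks $\varepsilon_j$ are i.i.d. with an absolutely continuous law $\mu$.

### 2.2. Network Examples

**Financial networks.** Consider the clearing model of Eisenberg and Noe (2001), with shocks of either sign as in Acemoglu et al. (2015). Bank $i$ owes $\ell_{ij}$ to bank $j$. Bank $j$ has total liabilities $\bar p_j\in(0,\infty)$ and net outside cash flow $\bar p_j\varepsilon_j$. The repaid fractions solve (1) with
$$w_{ij}=\ell_{ij}/\bar p_j,\qquad f_j(s)=\min\{\max\{s,0\},1\}.\tag{2}$$
This matrix is averaging when no bank's interbank claims exceed its liabilities.

**Supply trees.** Let $d_0,d_1,\dots$ be positive integers. Starting from a root, every agent at depth $r$ has $d_r$ suppliers of its own at depth $r+1$, each with weight $1/d_r$.

**Layered economies.** Layer $r\ge0$ contains $n_r$ agents. Each of them puts weight $1/n_{r+1}$ on every agent of layer $r+1$.

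### 2.3. Equilibrium

An *equilibrium* is a solution of (1). The map $T_\varepsilon x:=f(xW+\varepsilon)$ is increasing and takes values in $[-M,M]^N$. By dominated convergence, the monotone limits
$$\overline x(\varepsilon):=\lim_kT_\varepsilon^k(M\mathbf 1),\qquad \underline x(\varepsilon):=\lim_kT_\varepsilon^k(-M\mathbf 1)$$
are the greatest and least equilibria. The equilibrium is unique exactly when the *gap* $g:=\overline x-\underline x$ is zero. Each coordinate of each iterate is continuous under pointwise convergence of $\varepsilon$. Hence $g_j$, a decreasing limit of continuous functions, is upper semicontinuous in $\varepsilon$.

## 3. Uniqueness and Multiplicity

We first define the property of $W$ that decides uniqueness. Give a shock $\pm1$ to each agent of a set $A$, and consider the Leontief series $\xi_AG$ of the linear system $x=xW+\xi_A$.

**Definition 3.1.** The matrix $W$ is *diversified* if there are a set $A$ of transient agents and an agent $o$ such that the following hold together with positive $\mathbb P_o$-probability:

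(a) $X_t\in A$ for all $t\ge0$;

(b) the series $\sum_{i\in A}\xi_iG_{iX_t}$ converges for every $t$, and its sum is bounded in $t$.

Neither $f$ nor $\mu$ enters this definition. For a fixed path, (b) says that a Bernoulli process is bounded. Bednorz and Latała (2014) characterize such processes geometrically, although we will not need their theorem. The first lemma shows that the bound becomes uniform after shrinking $A$.

**Lemma 3.1.** *The matrix $W$ is diversified if and only if there are a retaining set $A$ of transient agents and $\Lambda<\infty$ such that*
$$\mathbb E_j(\xi_FG)^*\le\Lambda\qquad\text{for all } j\in N\text{ and all finite }F\subset A.\tag{3}$$

The second lemma rules out intermediate probabilities of multiplicity.

**Lemma 3.2.** *Under Assumption 2.1, multiple equilibria occur with probability zero or one. For every recurrent agent $i$, we have $g_i=0$ almost surely.*

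Our main result is the following.

**Proposition 3.3.** *Let $W$ be an averaging matrix, and let the shocks be i.i.d. with an absolutely continuous law $\mu$. The following are equivalent.*

(i) *For some admissible $f$, there are multiple equilibria with positive probability.*

(ii) *The law $\mu$ has bounded support and $W$ is diversified.*

*If they hold and $\bar\mu$ is the mean of $\mu$, then for all sufficiently large $M$ the common interaction function*
$$f_j(s)=\min\{\max\{s-\bar\mu,-M\},M\}\tag{4}$$
*has multiple equilibria almost surely.*

A chain cannot stay forever in a finite set of transient agents, so no finite network is diversified. This recovers Proposition 3.8 of Yeh (2022) for averaging matrices and i.i.d. shocks. We also see that Gaussian shocks of any positive variance give almost sure uniqueness for every averaging matrix and every admissible $f$.

On a diversified network, multiplicity is not special to (4). It occurs whenever the scalar equations $s=f_j(s+\bar\mu)$ have two common solutions and the shocks are small.

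**Proposition 3.4.** *Let Assumption 2.1 hold, let $W$ be diversified, and let $\Lambda$ be as in Lemma 3.1. Suppose that $\mu$ has mean $\bar\mu$ and is supported in $[\bar\mu-\delta,\bar\mu+\delta]$. If there are $s_-,s_+$ with*
$$s_+-s_->4\delta\Lambda\qquad\text{and}\qquad f_j(s_\pm+\bar\mu)=s_\pm\ \text{ for all }j,$$
*then there are multiple equilibria almost surely.*

**Example 3.1.** Consider the financial network (2) under Assumption 2.1. If $W$ is not diversified, the clearing payments are almost surely unique. If $W$ is diversified, take $s_-=0$ and $s_+=1$. The clearing payments are then almost surely not unique whenever the shocks have mean zero and are bounded by some $\delta<1/(4\Lambda)$. ∎

## 4. Network Structure and Tightness

### 4.1. Tests for Diversification

Let $B_L(j)$ be the set of agents that the chain can reach from $j$ in fewer than $L$ steps, including $j$ itself. We use the convention $e^{-\infty}=0$.

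**Lemma 4.1.** *If $W$ is diversified, there are an agent $o$ and an integer $L\geq1$ for which each of the following events has positive probability.*

(i) *Two independent chains $X,X'$ from $o$ never stop, and $X_s=X'_t$ for only finitely many pairs $(s,t)$.*

(ii) *The chain from $o$ never stops, and $\sum_{t\ge0}\exp(-2|B_L(X_t)|)<\infty$.*

Thus multiplicity requires that supply chains separate, and also that the upstream neighborhoods along a chain grow. These two tests settle the trees and layered economies of Section 2.2.

**Corollary 4.2.**

(i) *A layered economy is diversified if and only if $\sum_r1/n_r<\infty$.*

(ii) *A supply tree with $d_r\ge2$ for all large $r$ is diversified if and only if, for some $L\geq1$,*
$$\sum_r\exp(-d_rd_{r+1}\cdots d_{r+L-1})<\infty.$$

Both families are acyclic, whereas a finite acyclic network has a unique equilibrium for every shock (Yeh, 2022, Lemma 3.4 and Proposition 3.5). The binary tree is not diversified, although $\sum_iG_{ij}^2=2$ for every $j$. The layered economy with $n_r=r+1$ is not diversified, although its degrees grow linearly.

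### 4.2. Degree Growth

Let $d:\{0,1,\dots\}\to\{1,2,\dots\}$ be nondecreasing. We say that $W$ has *degree growth at most $d$* if there is a root from which the chain can reach every agent, and every agent at distance $r$ from the root has at most $d(r)$ suppliers. Distance is the least number of steps of the chain.

**Proposition 4.3.** *Let the shocks be i.i.d. with an absolutely continuous law of bounded support, and let $d$ be as above. The equilibrium is almost surely unique for every admissible $f$ and every averaging $W$ of degree growth at most $d$ if and only if*
$$\liminf_{r\to\infty}\frac{\log d(r)}{\log\log r}=0.\tag{5}$$

To see where the iterated logarithm comes from, consider a tree of degree $d$. The shocks in $L$ consecutive levels upstream of an agent all push in the same direction with probability roughly $\exp(-d^L)$, and their combined effect is then of order $L$. A chain of length $r$ meets such an agent when $d^L$ is small compared with $\log r$. To overcome every bound $M$, this must happen for every $L$.

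### 4.3. Tightness of Conditions

Each of the following networks has at most two suppliers per agent, violates one part of Assumption 2.1, and admits multiplicity.

*The common bound.* Let $N=\{0,1,\dots\}$ and $w_{j+1,j}=1$, let $|\varepsilon_j|\le1$, and let $f_j$ be the identity truncated to $[-j-1,j+1]$. Then $x_j=s-\sum_{i<j}\varepsilon_i$ is an equilibrium for every $s\in[-1,1]$.

*The column sums.* Give every link of the binary supply tree weight one. Row sums are at most one, but column sums equal two. If $|\varepsilon_j|\le1$ and $f_j$ is the identity truncated to $[-1,1]$, then both $\mathbf 1$ and $-\mathbf 1$ are equilibria.

*The shock law.* With shocks $\pm1$, two agents can have multiple equilibria with probability $1/2$ (Yeh, 2022, Example 3.1).

## 5. Conclusion

For averaging matrices and i.i.d. absolutely continuous shocks, we have characterized almost sure uniqueness over all admissible interaction functions. Unbounded shocks always give uniqueness. Bounded shocks give it exactly when the network is not diversified. The link between multiplicity and the linear system therefore survives in infinite economies, with solvability replaced by boundedness along a supply chain.

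The criterion does not decide uniqueness for every individual $f$ on a diversified network. We also do not know whether Proposition 3.3 extends to atomless singular shock laws.

## Appendix A. Proofs in Section 3

Besides Doob's inequalities and the zero–one laws of Lévy and Kolmogorov, we use two standard results.

* *Kahane's inequality* (Ledoux and Talagrand, 1991, Theorem 4.7). There is a universal $C$ such that $(E\|\sum_i\xi_iu_i\|^4)^{1/4}\le C\,E\|\sum_i\xi_iu_i\|$ for every finite family $(u_i)$ in a normed space.
* *Hunt's lemma* (Durrett, 2019, Theorem 4.6.10). If $V_t\to V$ almost surely, $\sup_t|V_t|$ is integrable, and $(\mathcal G_t)$ is a filtration, then $E[V_t\mid\mathcal G_t]\to E[V\mid\mathcal G_\infty]$ almost surely.

Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ together with all shocks and signs. For a bounded vector $v$, define $\widehat v_j:=E_jv^*$, where only the chain is averaged. By the Markov property,
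$$|v|\le\widehat v,\qquad\widehat vW\le\widehat v,\qquad\widehat v(X_t)\le\mathbb E_j[v^*\mid\mathcal F_t].$$
If $v$ is random and independent of the chain, Doob's inequalities therefore give
$$\mathbb P_j(\widehat v^{\,*}>s)\le\mathbb E_jv^*/s,\qquad\|\widehat v^{\,*}\|_{j,2}\le2\|v^*\|_{j,2}.\tag{6}$$

If $\zeta$ is supported on a finite set of transient agents, then $h=\zeta G$ is bounded and
$$h=hW+\zeta,\qquad h(X_t)\to0\ \text{ almost surely}.\tag{7}$$
The limit holds because, for transient $i$, the process $G_{iX_t}$ is a non-negative supermartingale whose mean $\sum_{s\ge t}(W^s)_{ij}$ tends to zero.

### A.1. The linear system

The stopping argument in part (ii) below is of the kind introduced by Khas'minskii (1959).

**Lemma A.1.** *Let $F$ be a finite nonempty set of transient agents. Let $\zeta$ be a bounded random vector supported on $F$ and independent of the chain, and put $h=\zeta G$.*

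(i) *We have $\sup_{j\in N}\|h^*\|_{j,2}\le2\max_{j\in F}\|h^*\|_{j,2}$.*

(ii) *If $\zeta$ has the law of $a\xi_F$ or of $a(\xi+\xi')_F$ for some $a>0$, then $\sup_j\|h^*\|_{j,4}\le C_0\sup_j\mathbb E_jh^*$, where $C_0$ is a universal constant.*

*Proof.* (i) Let $\tau$ be the hitting time of $F$, and put $Y=\mathbb 1_{\{\tau<\infty\}}\sup_{t\ge\tau}|h(X_t)|$. By (7), $h(X_{t\wedge\tau})$ is a bounded martingale with limit $h(X_\tau)\mathbb 1_{\{\tau<\infty\}}$. Hence $|h(X_t)|\le\mathbb E_j[Y\mid\mathcal F_t]$ for $t\le\tau$. For $t\ge\tau$ we have $|h(X_t)|\le Y=\lim_s\mathbb E_j[Y\mid\mathcal F_s]$. Thus $h^*\le\sup_t\mathbb E_j[Y\mid\mathcal F_t]$, and $\|h^*\|_{j,2}\le2\|Y\|_{j,2}$. Since the chain is independent of $\zeta$, the strong Markov property gives $\|Y\|_{j,2}\le\max_{i\in F}\|h^*\|_{i,2}$.

(ii) Let $\Lambda=\sup_j\mathbb E_jh^*\in(0,\infty)$. For a fixed path and a set of times $I$, put $\beta(I)=E_\zeta\sup_{t\in I}|h(X_t)|$. Then $\beta$ is subadditive, $\beta(\{t\})\le\Lambda$, and $E_j\beta([0,\infty))\le\Lambda$. Define stopping times of the chain by
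$$\tau_0=0,\qquad\tau_{k+1}=\inf\{t>\tau_k:\beta([\tau_k,t])>2\Lambda\}.$$
The strong Markov property and Markov's inequality give $P_j(\tau_k<\infty)\le2^{-k}$.

Let $\nu$ be the number of finite $\tau_k$. Every block satisfies $\beta([\tau_k,\tau_{k+1}))\le2\Lambda$, so $\beta([0,\infty))\le2\Lambda\nu$. For a fixed path, $h^*$ is distributed as the $\ell^\infty$ norm of a finite sum of vectors with independent fair signs. Kahane's inequality yields $\|h^*\|_{j,4}\le2C\Lambda\|\nu\|_{j,4}$. The last norm is universally bounded, since $P_j(\nu>k)\le2^{-k}$. ∎

*Proof of Lemma 3.1.* Suppose first that (3) holds for a retaining set $A$ of transient agents. Since $\sum_{i\in F}G_{ij}^2=\mathbb E(\xi_FG)_j^2$, Lemma A.1(ii) gives
$$\sum_{i\in A}G_{ij}^2\le C_0^2\Lambda^2\qquad\text{for all }j.\tag{8}$$
So almost surely all the series $(\xi_AG)_j$ converge. Fatou's lemma gives $\mathbb E_j(\xi_AG)^*\le\Lambda$. Definition 3.1 therefore holds for any $o$ with $p^A_o>0$.

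Conversely, let $A$ and $o$ be as in Definition 3.1. Put $Z(X,\xi)=\sup_t|\sum_{i\in A}\xi_iG_{iX_t}|$ if the path stays in $A$ and all these series converge, and put $Z=\infty$ otherwise. Since $G_{iX_t}\le G_{ii}<\infty$ for $i\in A$, changing finitely many signs does not affect whether $Z$ is finite. Hence $P_\xi(Z<\infty)\in\{0,1\}$ for each path.

Fix $\eta\in(0,1)$ with $2C_0(4\eta)^{1/4}\le1/2$. For some finite $K$, the set of paths
$$\Omega=\{X:P_\xi(Z>K)\le\eta\}$$
has $P_o(\Omega)>0$. A path in $\Omega$ stays in $A$, and it remains in $\Omega$ when an initial segment is deleted. Hence $P_{X_t}(\Omega)\ge P_o(\Omega\mid X_0,\dots,X_t)\to1$ almost surely on $\Omega$. It follows that $A'=\{j:P_j(\Omega)\ge1-\eta\}$ is a retaining subset of $A$.

Let $F\subset A'$ be finite and nonempty, and put $h=\xi_FG$ and $\Lambda_F=\sup_j\mathbb E_jh^*<\infty$. Let $\tilde\xi$ be obtained from $\xi$ by reversing the signs outside $F$. Then $2h^*\le Z(X,\xi)+Z(X,\tilde\xi)$. For $j\in F$ this gives $\mathbb P_j(h^*>K)\le2\mathbb P_j(Z>K)\le4\eta$. By Hölder's inequality and Lemma A.1,
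$$\Lambda_F\le2\max_{j\in F}\|h^*\|_{j,2}\le2K+2C_0\Lambda_F(4\eta)^{1/4}\le2K+\Lambda_F/2.$$
So (3) holds for $A'$ with $\Lambda=4K$. ∎

### A.2. The gap between equilibria

**Lemma A.2.** *Let $\varepsilon'-\varepsilon=\zeta$ be supported on a finite set $F$. Let $\Delta$ be either $\overline x(\varepsilon')-\overline x(\varepsilon)$ or $\underline x(\varepsilon')-\underline x(\varepsilon)$.*

(i) *We have $|\Delta_j|\le2M\,P_j(X\text{ visits }F)$.*

(ii) *If $F$ consists of transient agents and $h=\zeta G$, then $|\Delta|\le2\widehat h$ and $|\Delta W+\zeta|\le2\widehat h$.*

*Proof.* Let $\Delta^k$ be the corresponding difference of the $k$-th iterates in Section 2.3. Then $\Delta^0=0$ and $|\Delta^k|\le2M$. Since $f_j$ is increasing and non-expansive, $\Delta^{k+1}_j$ lies between $0$ and $(\Delta^kW+\zeta)_j$.

Part (i) follows by induction, because the hitting probability $\pi$ equals one on $F$ and satisfies $\pi=\pi W$ outside $F$.

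For (ii), the vector $v=h+\widehat h$ satisfies $0\le v\le2\widehat h$ and $vW+\zeta\le v$. By induction $\Delta^k\le v$ for all $k$. Hence $\Delta\le v$ and $\Delta W+\zeta\le v$. Exchanging $\varepsilon$ and $\varepsilon'$ gives the lower bounds. ∎

Let $\rho$ be the density of $\mu$, and put $\omega(a)=\int|\rho(s+a)-\rho(s)|\,ds$. Translation is continuous in $L^1$, so $\omega(a)\to0$ as $a\to0$.

**Lemma A.3.** *If $a>2M/G_{ii}$, where $1/\infty=0$, then $\mathbb Eg_i\le M\omega(a)$.*

*Proof.* Obtain $\varepsilon'$ from $\varepsilon$ by adding $a$ to the shock of $i$, and put $v=(\overline x(\varepsilon)-\underline x(\varepsilon'))^+$. Then
$$0\le v\le2M,\qquad v\le vW,\qquad v_i\le((vW)_i-a)^+.$$
Start the chain at $i$ and stop the submartingale $(v(X_t))_{t\ge1}$ at the first return to $i$. The probability of no return is $1/G_{ii}$, so $(vW)_i\le v_i+2M/G_{ii}<v_i+a$. This forces $v_i=0$. Therefore $g_i(\varepsilon)\le\underline x_i(\varepsilon')-\underline x_i(\varepsilon)$. Since $|\underline x_i|\le M$, integrating first over $\varepsilon_i$ bounds the mean of the right side by $M\omega(a)$. ∎

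Non-expansiveness gives $g\le gW$. Define the *loss* and its total along the chain by
$$\lambda:=gW-g\ge0,\qquad S:=\sum_{t\ge0}\lambda(X_t).$$
For fixed shocks, $g(X_t)$ is a bounded submartingale. It has a limit $g_\infty$, and $E_jS=E_jg_\infty-g_j\le2M$. Since $S^2\le2\sum_t\lambda(X_t)\sum_{s\ge t}\lambda(X_s)$, the Markov property gives
$$E_jS^2\le4M\,E_jS.\tag{9}$$

**Lemma A.4.** *Suppose that multiple equilibria occur with positive probability. Then they occur almost surely. Moreover, there is $c>0$ such that, for every $\eta>0$, the set*
$$A_\eta:=\Big\{j\in N:\ \mathbb P_j\big(\inf_tg(X_t)<c\big)+\mathbb E_jS\le\eta\Big\}$$
*is retaining.*

*Proof.* Choose $o$ with $\mathbb Eg_o>0$. We claim that, for $P_o$-almost every path, $\liminf_tg(X_t)$ is almost surely constant as a function of the shocks.

Almost every path either visits a recurrent agent infinitely often or visits every agent finitely often. In the first case, the lower limit is almost surely zero by Lemma A.3. In the second case, Hunt's lemma applied to $\mathbb 1\{X_s\in F\text{ for some }s\ge t\}$ shows that $P_{X_t}(X\text{ visits }F)\to0$ for every finite $F$. By Lemma A.2(i), changing finitely many shocks then leaves the lower limit unchanged. Kolmogorov's zero–one law proves the claim.

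Thus $g_\infty=\gamma(X)$ holds $\mathbb P_o$-almost surely, for a function $\gamma$ of the path alone, and $E_o\gamma\ge\mathbb Eg_o>0$. For almost every $\varepsilon$ we get $E_og_\infty>0$, and so $g\ne0$.

Choose $c>0$ with $P_o(\gamma>c)>0$. The integrable variables
$$V_t=\mathbb 1\Big\{\inf_{s\ge t}g(X_s)<c\Big\}+\sum_{s\ge t}\lambda(X_s)$$
decrease, and their limit is almost surely zero on $\{\gamma>c\}$. This event depends only on the path, and the chain never stops on it. Apply Hunt's lemma with the filtration of the chain alone. Almost surely on $\{\gamma>c\}$,
$$\mathbb E_{X_t}V_0=\mathbb E_o[V_t\mid X_0,\dots,X_t]\to0.$$
Hence, with positive probability, the chain lies in $A_\eta$ from some time on. ∎

*Proof of Lemma 3.2.* The first statement is part of Lemma A.4. The second follows from Lemma A.3 on letting $a\downarrow0$. ∎

### A.3. Diversification gives multiplicity

*Proof of Proposition 3.4.* Let $A$ be as in Lemma 3.1, and put $q_j=1-p^A_j$ for $j\in N$. For finite $F\subset A$, let $\varepsilon^F$ equal $\bar\mu$ on $A\setminus F$ and $\varepsilon$ elsewhere.

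We first treat $\varepsilon^\emptyset$. Note that $|s_\pm|\le M$, and put $v_j=s_+-2Mq_j$. For $j\notin A$ we have $v_j\le-M\le(T_{\varepsilon^\emptyset}v)_j$. For $j\in A$ we have $p^A_j=(p^AW)_j$, so
$$(vW)_j=v_j+(2M-s_+)\Big(1-\sum_iw_{ij}\Big)\ge v_j.$$
As $f_j$ is increasing and non-expansive, it follows that
$$(T_{\varepsilon^\emptyset}v)_j\ge f_j(v_j+\bar\mu)\ge f_j(s_++\bar\mu)-(s_+-v_j)=v_j.$$
Thus $v\le T_{\varepsilon^\emptyset}v$ and $v\le M\mathbf 1$, whence $\overline x(\varepsilon^\emptyset)\ge v$. By symmetry, $\underline x_j(\varepsilon^\emptyset)\le s_-+2Mq_j$. So for every agent $o$,
$$g_o(\varepsilon^\emptyset)\ge s_+-s_--4Mq_o.$$

Now let $h=(\varepsilon-\bar\mu\mathbf 1)_FG$. Given $\varepsilon$, draw independent signs $\xi_i$ with conditional means $(\varepsilon_i-\bar\mu)/\delta$. Unconditionally these are i.i.d. fair signs, so Jensen's inequality and (3) give $\mathbb E\widehat h_o\le\delta\Lambda$. Applying Lemma A.2(ii) to both extremal equilibria,
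$$\mathbb Eg_o(\varepsilon^F)\ge s_+-s_--4Mq_o-4\delta\Lambda.$$
As $F\uparrow A$, we have $\varepsilon^F\to\varepsilon$ pointwise. Since $g_o$ is bounded and upper semicontinuous, the reverse Fatou lemma gives the same lower bound for $\mathbb Eg_o(\varepsilon)$. The set $A$ is retaining, so this bound is positive for some $o$. Lemma 3.2 completes the proof. ∎

### A.4. Multiplicity gives diversification

The next lemma moves a shock a long way in small steps without changing its law. It is a discrete substitute for the Gaussian rotation of Maurey and Pisier (see Pisier, 1986).

**Lemma A.5.** *Let $m$ be a positive even integer, and let $\chi$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For every sufficiently small $a>0$, there are random variables $e^0,\dots,e^m$, each with law $\mu$, such that:*

(i) *every $e^l-e^{l-1}$ has the law of $a\chi$;*

(ii) *$e^m-e^0$ has the law of $aJ\chi$, where $J\ge0$ is independent of $\chi$ and has mean $m/2$.*

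*Proof.* Put $\rho_*(s)=\min_{0\le k\le m}\rho(s+ka)$. For small $a$, we have $\int\rho_*\ge1-\sum_{k=1}^m\omega(ka)\ge1/2$. Let $Q$ have density $\rho_*/\int\rho_*$. Let $U$ be independent of $Q$ and uniform on the cycle $\mathbb Z/2m\mathbb Z$, and let $\kappa(u)\in\{0,\dots,m\}$ be the distance from $u$ to $0$ on this cycle. The density $\rho_1$ of $Q+a\kappa(U)$ is at most $2\rho$, so $2\rho-\rho_1$ is a probability density.

Toss an independent fair coin. On heads, put $e^l=Q+a\kappa(U+l)$ for all $l$. On tails, let all $e^l$ equal one draw from $2\rho-\rho_1$. Then each $e^l$ has density $\rho$. On heads, each increment is $\pm a$ with equal probabilities, which gives (i).

Also on heads, $e^m-e^0=a(m-2\kappa(U))$. This variable is symmetric, because replacing $U$ by $U+m$ reverses its sign. Finally, $E|m-2\kappa(U)|=m^{-1}\sum_{u=0}^{m-1}|m-2u|=m/2$, which gives (ii). ∎

*Proof of Proposition 3.3.* If (ii) holds, apply Proposition 3.4 to (4) with $s_\pm=\pm M$ and $M>2\delta\Lambda$. This proves (i) and the final assertion.

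Now assume (i). After rescaling the states, shocks and interaction functions, we may take $M=1$. Let $c$ and $A_\eta$ be as in Lemma A.4.

*Step 1: the support is bounded.* Suppose not. Choose $n>2/c$ points $s_1,\dots,s_n$ in the support of $\mu$ at mutual distances greater than $4$, and let $\eta_0=\min_l\mu([s_l-1,s_l+1])>0$.

For each $j$, the increments of $f_j$ over the disjoint intervals $[s_l-2,s_l+2]$ sum to at most $2$. One of them is therefore less than $c$. Since $g_j\le f_j(\varepsilon_j+1)-f_j(\varepsilon_j-1)$, we get $\mathbb P(g_j<c)\ge\eta_0$ for every $j$. Then $A_\eta$ is empty for $\eta<\eta_0$, contradicting Lemma A.4.

*Step 2: choice of constants.* Choose first a large even $m$ and then a small $\eta\in(0,1/2]$ so that
$$4(m+1)\sqrt\eta+40C_0\theta^{1/4}\le\frac12,\qquad\text{where }\ \theta:=(m+1)\eta+\frac{(160C_0/c)^2}{m}.\tag{10}$$
Let $A=A_\eta$. Every $i\in A$ has $\mathbb Eg_i\ge c/2$. Fix $a_0>0$ with $\omega(a_0)<c/2$. Lemma A.3 shows that $G_{ii}\le R:=2/a_0$ for $i\in A$. Thus $A$ is a retaining set of transient agents. Finally, choose $a>0$ so small that Lemma A.5 applies and $aR\le20/m$.

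*Step 3: the induction.* For finite $F\subset A$, construct shock vectors $\varepsilon^0,\dots,\varepsilon^m$ independently across agents. At an agent of $F$, use a copy of $(e^0,\dots,e^m)$. At any other agent, use one draw from $\mu$ for all $m+1$ vectors. Each $\varepsilon^l$ then has the law of $\varepsilon$. Put
$$h^l=(\varepsilon^l-\varepsilon^{l-1})G,\qquad h=\sum_{l=1}^mh^l,\qquad\Lambda_F=\sup_{j\in N}\mathbb E_j(h^1)^*.$$
We prove by induction on $|F|$ that
$$\Lambda_F\le20/m.\tag{11}$$
This is clear for $F=\emptyset$. Adding one agent increases $\Lambda_F$ by at most $aR$. So in the induction step we already know that $\Lambda_F\le40/m$. Since $\chi$ is distributed as the average of two independent fair signs, Lemma A.1(ii) gives, for all $j$ and $l$,
$$\|(h^l)^*\|_{j,4}\le40C_0/m,\qquad\|h^*\|_{j,4}\le40C_0.\tag{12}$$

*Step 4: the response is almost linear along the chain.* Write $\overline x^l,g^l,\lambda^l,S^l$ for the objects associated with $\varepsilon^l$, and put $y^l=\overline x^lW+\varepsilon^l$. Call an agent $i$ *regular* if
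$$g^l_i\ge c\quad(0\le l\le m)\qquad\text{and}\qquad\widehat{h^l}_i\le c/2\quad(1\le l\le m).$$
Let $\sigma$ be the first time at which the chain is not at a regular agent. Fix $j\in F$. By the definition of $A_\eta$, Chebyshev's inequality, (6) and (12),
$$\mathbb P_j(\sigma<\infty)\le(m+1)\eta+m\Big(\frac{160C_0}{cm}\Big)^2=\theta.\tag{13}$$

The function $\varphi_i(s)=s-f_i(s)$ is increasing. Under $\varepsilon^l$, the input of agent $i$ is $y^l_i$ in the greatest equilibrium and $y^l_i-(g^lW)_i$ in the least. The increment of $\varphi_i$ between these two inputs is exactly $\lambda^l_i$.

Let $i$ be regular. Then $(g^lW)_i\ge g^l_i\ge c$, so $\varphi_i$ increases by at most $\lambda^l_i$ on $[y^l_i-c,y^l_i]$. Lemma A.2(ii) gives $|y^l_i-y^{l-1}_i|\le c$. Using the interval attached to the larger of these two inputs, we obtain
$$|\varphi_i(y^l_i)-\varphi_i(y^{l-1}_i)|\le\lambda^l_i+\lambda^{l-1}_i.$$
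Consequently, $\psi:=\varphi(y^m)-\varphi(y^0)$ satisfies
$$|\psi_i|\le2\sum_{l=0}^m\lambda^l_i\qquad\text{for every regular }i.\tag{14}$$

*Step 5: bounded equilibria improve the estimate.* Let $\Delta=\overline x^m-\overline x^0$. Then $|\Delta|\le2$ and
$$\Delta=\Delta W+\varepsilon^m-\varepsilon^0-\psi.$$
By (7), the bounded vector $z=h-\Delta$ solves $z=zW+\psi$. Hence, on $\{t\le\sigma\}$ and for $n\ge t$,
$$z(X_t)=\mathbb E_j\Big[\sum_{t\le s<n\wedge\sigma}\psi(X_s)+z(X_{n\wedge\sigma})\ \Big|\ \mathcal F_t\Big].$$
Put
$$Y=2\sum_{l=0}^mS^l+h^*\mathbb 1_{\{\sigma<\infty\}}.$$
Use (14) and $|\Delta|\le2$, and let $n\to\infty$. Since $h(X_n)\to0$, we obtain $|h(X_t)|\le4+\mathbb E_j[Y\mid\mathcal F_t]$ on $\{t\le\sigma\}$. On $\{t>\sigma\}$ we have $|h(X_t)|\le Y=\lim_s\mathbb E_j[Y\mid\mathcal F_s]$. Therefore
$$h^*\le4+\sup_t\mathbb E_j[Y\mid\mathcal F_t].$$

Since $j\in A_\eta$, inequality (9) gives $\|S^l\|_{j,2}\le2\sqrt\eta$. By Hölder's inequality, (12), (13) and (10),
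$$\|Y\|_{j,2}\le4(m+1)\sqrt\eta+40C_0\theta^{1/4}\le1/2.$$
Doob's inequality now gives $\|h^*\|_{j,2}\le5$ for every $j\in F$. By Lemma A.1(i), $\mathbb E_jh^*\le10$ for every $j\in N$.

On the other hand, Lemma A.5(ii) shows that $\varepsilon^m-\varepsilon^0$ has the law of $(aJ_i\chi_i)_F$, with all variables independent. Averaging over the $J_i$ by Jensen's inequality gives $\mathbb E_jh^*\ge(m/2)\,\mathbb E_j(h^1)^*$. Thus $(m/2)\Lambda_F\le10$, which is (11).

*Step 6: conclusion.* The variable $\chi$ is distributed as a fair sign times an independent Bernoulli variable of mean $1/2$. Jensen's inequality and (11) therefore give
$$\frac a2\,\mathbb E_j(\xi_FG)^*\le\frac{20}m$$
for every $j$ and every finite $F\subset A$. The constants $a$ and $m$ do not depend on $F$. By Lemma 3.1, $W$ is diversified. ∎

## Appendix B. Proofs in Section 4

*Proof of Lemma 4.1.* Take $A$ and $\Lambda$ from Lemma 3.1. Choose $o$ with $p^A_o\ge7/8$ and an integer $L>16\Lambda+4$.

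(i) The expected number of pairs $(s,t)$ with $X_s=X'_t\in A$ is $\sum_{i\in A}G_{io}^2$, which is finite by (8). With positive probability, both chains stay in $A$ forever.

(ii) Put $\Gamma=\sum_{s<L}W^s$ and $u=\xi_A\Gamma$. The columns of $\Gamma$ sum to at most $L$, so the series defining $u$ converge absolutely. For finite $F\subset A$ and $h=\xi_FG$, we have
$$|\xi_F\Gamma|=|h-hW^L|\le2\widehat h.$$
By (3), (6) and Fatou's lemma as $F\uparrow A$, it follows that $\mathbb P_o(u^*>8\Lambda)\le1/4$. Also, $1-p^A(X_t)$ is a non-negative supermartingale that starts at no more than $1/8$. It exceeds $1/2$ with probability at most $1/4$. Hence the event
$$\mathcal E=\{u^*\le8\Lambda\ \text{ and }\ p^A(X_t)\ge1/2\text{ for all }t\}$$
has probability at least $1/2$. On $\mathcal E$, the chain never stops and $\sum_{i\in A}\Gamma_{iX_t}\ge L/2$ for all $t$.

Fix an integer $b\ge1$ and put $n=b2^b$. Call $t$ a *$b$-time* if $X_t\in N$ and $|B_L(X_t)|\le b$. Let $V_b$ be the number of $b$-times. Starting from $t_0=-1$ and $O_0=\emptyset$, let $t_l$ be the first $b$-time $t>t_{l-1}$ with
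$$\sum_{i\in O_{l-1}}\Gamma_{iX_t}\le1,$$
and put $O_l=O_{l-1}\cup(A\cap B_L(X_{t_l}))$. If there is no such time, then $t_l$ and all later times are infinite. Let $\mathcal C_b=\{t_n<\infty\}$, an event that depends only on the path.

On $\mathcal C_b$, the $n$ sets $O_l\setminus O_{l-1}$ are disjoint and have at most $b$ elements each. Given the path, the probability that each of them contains a negative sign is at most $(1-2^{-b})^n\le e^{-b}$. If the $l$-th set contains no negative sign, then on $\mathcal E$ we would have $u(X_{t_l})\ge L/2-2>8\Lambda$, which is impossible. So $\mathbb P_o(\mathcal E\cap\mathcal C_b)\le e^{-b}$. By the Borel–Cantelli lemma, almost surely on $\mathcal E$ only finitely many $\mathcal C_b$ occur.

Taking $F=\{i\}$ in (3) gives $G_{ii}\le\Lambda$ for $i\in A$. Hence $E_j\sum_t\Gamma_{iX_t}\le LG_{ij}\le L\Lambda$ for every $j$. The number of $b$-times skipped between $t_l$ and $t_{l+1}$ is at most $\sum_{t>t_l}\sum_{i\in O_l}\Gamma_{iX_t}$, also when $t_{l+1}=\infty$. For $l<n$, the strong Markov property bounds its mean by $nbL\Lambda$. Therefore
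$$E_o\big[V_b\mathbb 1_{\mathcal C_b^c}\big]\le n+n^2bL\Lambda=b2^b+b^34^bL\Lambda.$$
Since $e^2>4$, the sum $\sum_be^{-2b}V_b\mathbb 1_{\mathcal C_b^c}$ is almost surely finite. On $\mathcal E$ the indicators equal one for all large $b$, and $V_b$ is nondecreasing in $b$. Thus, almost surely on $\mathcal E$,
$$\sum_t\exp(-2|B_L(X_t)|)\le\sum_be^{-2b}V_b<\infty.\qquad∎$$

*Proof of Corollary 4.2.* In both families every agent is transient and the chain never stops.

(i) Two independent chains from the same agent meet in each later layer $r$ with probability $1/n_r$, independently across layers. If $\sum_r1/n_r=\infty$, they almost surely meet infinitely often. Then $W$ is not diversified, by Lemma 4.1(i).

Suppose that $\sum_r1/n_r<\infty$. The columns of $G$ are square summable, so the series $\xi G$ converge almost surely and in $L^2$, and may be regrouped by layers. For an agent $j$ of layer $r$,
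$$(\xi G)_j=\xi_j+\sum_{s>r}\bar\xi_s,$$
where $\bar\xi_s$ is the average sign in layer $s$. The variables $\bar\xi_s$ are independent and centered, with variances $1/n_s$. Their series converges almost surely, so its tails are bounded. Definition 3.1 holds with $A=N$.

(ii) Write $D_{r,s}=d_r\cdots d_{r+s-1}$, with $D_{r,0}=1$. Let $j$ have depth $r$, with $r$ so large that $d_s\ge2$ for all $s\ge r$. Then
$$2|B_L(j)|=2\sum_{s<L}D_{r,s}\le D_{r,L+1}.$$
If $W$ is diversified, Lemma 4.1(ii) therefore gives $\sum_re^{-D_{r,L+1}}<\infty$ for some $L$.

Conversely, suppose that $\sum_re^{-D_{r,L}}<\infty$. There are $D_{r,s}$ agents $s$ steps upstream of $j$, and each has $G_{ij}=1/D_{r,s}$. Hence every column of $G$ is square summable, and the series $\xi G$ converge almost surely. The levels $s<L$ contribute at most $L$ to $|(\xi G)_j|$. For large $r$, the squares of the remaining coefficients sum to $\sum_{s\ge L}1/D_{r,s}\le2/D_{r,L}$. Hoeffding's inequality gives
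$$\mathbb P\big(|(\xi G)_j|>L+2\big)\le2e^{-D_{r,L}}.$$
The chain from the root visits one agent at each depth. By the Borel–Cantelli lemma, $\xi G$ is almost surely bounded along it. So Definition 3.1 holds with $A=N$. ∎

*Proof of Proposition 4.3.* Assume (5), and let $W$ have degree growth at most $d$. Fix $L$, and start the chain at any agent, at distance $r_0$ from the root. By (5), there are arbitrarily large $r$ with $d(r)^L\le\sqrt{\log r}$. For such $r$ and all $t\le r-r_0-L$, a chain that never stops satisfies $|B_L(X_t)|\le L\sqrt{\log r}$. Hence
$$\sum_t\exp(-2|B_L(X_t)|)\ge(r-r_0-L)\exp\big(-2L\sqrt{\log r}\big).$$
The right side is unbounded in $r$, so $W$ is not diversified, by Lemma 4.1(ii). Proposition 3.3 gives almost sure uniqueness for every admissible $f$.

If (5) fails, there is $\alpha>0$ with $d(r)\ge(\log r)^\alpha$ for all large $r$. Take the supply tree with $d_r=d(r)$ and an integer $L\ge2/\alpha$. Then $D_{r,L}\ge(\log r)^2$ for large $r$, so the tree is diversified by Corollary 4.2(ii). By Proposition 3.3, the interaction function (4) with large $M$ has multiple equilibria on this tree almost surely. ∎
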